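# Flat quantiles and the limits of quantile averaging for the single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are derived for the quantile averaging estimator of the index coefficient in a location-scale single-index model. When the link is proportional to the scale function, one conditional quantile is flat, and the levels near it determine the rate of the whole average. We consider two covariates and nonrandom weights. The component regressions minimize the check loss over piecewise polynomials with $K\approx n^\kappa$ pieces, where $0<\kappa<1/3$ and approximation error is negligible. With equally spaced knots, and under a monotonicity condition, the best worst-case risk over weights of bounded total variation is asymptotic to an explicit constant times the nonparametric rate $(K/n)^{1/2}$. With knots at sample quantiles, overfitting makes the regression at the flat level consistent, although its population criterion does not identify the index. The best worst-case risk over nonnegative weights is then $K^{1/4}n^{-1/2}$, up to a logarithmic factor. For $\kappa=1/5$ the two rates are $n^{-2/5}$ and $n^{-9/20}$, while the median of three of the same regressions has risk $O(n^{-1/2}\log^2 n)$.

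## 1 Introduction

Consider $n$ independent observations from the model

$$Y=g_0(X^\top\beta_0)+\sigma_0(X^\top\beta_0)\epsilon, \tag{1}$$

where $g_0$ and $\sigma_0$ are unknown and $\epsilon$ is independent of $X$. Every conditional quantile of $Y$ is a function of the same index. Parker (2013) therefore proposes running a single-index quantile regression at each level $\tau$ and combining the estimated coefficients:

$$\hat\beta_\eta=\int\hat\beta(\tau)\,\eta(d\tau). \tag{2}$$

He defines the estimator for a continuum of levels and derives a root-$n$ normal limit for a fixed finite set of them. The weights he recommends depend only on the error distribution. It is natural to try to extend this limit to the continuum, or to make it uniform over the link function.

In this paper we show that, for piecewise polynomial component regressions, neither extension is possible. The obstacle appears whenever $g_0$ is proportional to $\sigma_0$, as in models with a constant coefficient of variation. One conditional quantile, at a level $\tau_0$, is then flat.

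A single level has no mass under a continuous weight function. Adding up first-order standard errors, which behave like $n^{-1/2}/|\tau-\tau_0|$, suggests that at worst a logarithm is lost. In fact a power of $n$ is lost, and no choice of levels removes the loss in the worst case. We find the exponent for each of the two usual ways of placing knots, and for one of them the minimax constant.

Averages of regression quantiles go back at least to Koenker and Portnoy (1987). Their efficiency is studied by Zhao and Xiao (2014) and Bloznelis et al. (2019). In a linear model a zero slope causes no difficulty, because slopes are not normalized. Root-$n$ theory for an index at an identified level is given by Wu et al. (2010), Kong and Xia (2012), Ma and He (2016) and Zhao et al. (2017). Kong and Xia (2014) allow for uninformative levels in dimension reduction by weighting levels adaptively. We know of no earlier lower bound on the rate of (2).

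Several ideas below have antecedents elsewhere. A parameter that loses identification when an amplitude vanishes is the subject of Andrews and Cheng (2012). Han and Phillips (2006) and Newey and Windmeijer (2009) show that, with many weak moments, the fitted noise can determine the limit of an estimator. The quantity $K^{1/4}n^{-1/2}$ is the detection threshold of a chi-squared test with $K$ degrees of freedom (Ingster, 1993). Our task is to find what these effects contribute once signed errors are integrated across levels, where they might have cancelled.

## 2 The estimators

Let $X=(X_1,X_2)$ and normalize the first coefficient to one. Write $U_\beta=X_1+\beta X_2$ and $U=U_{\beta_0}$, and let $q_\tau$ be the $\tau$-th quantile of $\epsilon$. We study the submodel of (1) given by

$$Y=\sigma(U)(\epsilon-q_{\tau_0}). \tag{3}$$

Its conditional quantile function is $(q_\tau-q_{\tau_0})\sigma(u)$. Changing $\tau_0$ changes only the link $g_0=-q_{\tau_0}\sigma$.

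### 2.1 Single-index quantile regression

For each $\beta$, knots $0=u_0<\dots<u_K=1+\beta$ divide the range of the index into bins $(u_{j-1},u_j]$. We consider two rules for the interior knots:

- **Rule E:** $u_j=j(1+\beta)/K$.
- **Rule Q:** $u_j$ is the $\lceil nj/K\rceil$-th order statistic of $U_{\beta,1},\dots,U_{\beta,n}$.

Let $\mathcal S_\beta$ be the space of functions that are polynomials of degree at most $d$ on each bin. With $\rho_\tau(e)=e(\tau-I(e<0))$, define

$$L_\tau(\beta)=\min_{Q\in\mathcal S_\beta}\sum_{i=1}^n\rho_\tau\big(Y_i-Q(U_{\beta,i})\big). \tag{4}$$

The estimate $\hat\beta(\tau)$ is the smallest minimizer of $L_\tau$ on the grid $\mathcal B_n=\mathcal B\cap(nK)^{-1}\mathbb Z$, where $\mathcal B$ is the parameter space.

Parker computes his component regressions by a local-linear iteration and notes that splines could be used in its place. Our results concern (4), in which $1/K$ plays the part of the bandwidth.

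### 2.2 Quantile averaging

Fix a nondegenerate compact interval $\mathcal T\subset(0,1)$. A *weight* is a nonrandom signed measure $\eta$ on $\mathcal T$ with total mass one, and $\|\eta\|$ is its total variation. This covers any finite set of levels as well as the continuum. The flat level $\tau_0$ ranges over a compact interval $\mathcal T_0\subset(0,1)$ whose interior contains $\mathcal T$.

In the worst-case results, $\eta$ may depend on $n$, on $\sigma$, and on the distributions of $X$ and $\epsilon$, but not on $\tau_0$.

## 3 Asymptotic results

The following conditions on the model are maintained throughout.

**A1** $X$ has a Lipschitz density on $[0,1]^2$ that is bounded away from zero. The coefficient $\beta_0$ is interior to a compact interval $\mathcal B\subset(0,\infty)$.

**A2** $\sigma$ is positive and twice continuously differentiable on $[0,1+\max\mathcal B]$, and is nonconstant on $[0,1]$.

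**A3** $\epsilon$ is independent of $X$ and has a positive Lipschitz density $f$.

We also maintain two conditions on the amount of smoothing.

**B1** $d\ge1$ is fixed and $K=\lceil n^\kappa\rceil$, with $0<\kappa<1/3$.

**B2** Either $\sigma$ is a polynomial of degree at most $d$, or $\sigma\in C^{d+1}$ and $\kappa\ge1/(d+2)$.

Condition B2 ensures that the slow rates below are not caused by approximation error. For $\kappa=1/5$ it permits linear pieces when $\sigma$ is affine, and cubic pieces for any $\sigma\in C^4$.

Write $\ell=\log n$, $b=\beta-\beta_0$ and $r_n=(K/n)^{1/2}$. Positive constants $c$ and $C$ may change from line to line. "With high probability" means with probability $1-O(n^{-2})$ for each fixed $(\beta_0,\tau_0,\tau)\in\mathcal B\times\mathcal T_0^2$, with constants that do not depend on this triple.

### 3.1 A single quantile

Define the conditional harmonic mean of the scale and the associated lack of fit:

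$$\bar\sigma_\beta(u)=\frac1{E[1/\sigma(U)\mid U_\beta=u]},\qquad S(\beta)=E\left[\frac{(\sigma(U)-\bar\sigma_\beta(U_\beta))^2}{\sigma(U)}\right]. \tag{5}$$

The limiting average of $\bar\sigma_\beta$ over the knots is

$$M(\beta)=\begin{cases}\int_0^1\bar\sigma_\beta((1+\beta)v)\,dv&\text{under Rule E},\\ E\,\bar\sigma_\beta(U_\beta)=E\,\sigma(U)-S(\beta)&\text{under Rule Q}.\end{cases} \tag{6}$$

The last identity follows by expanding the square in (5). Put

$$\lambda_\tau=nf(q_\tau)^2(q_\tau-q_{\tau_0})^2,\qquad \gamma_\tau=(d+1)\tau(1-\tau). \tag{7}$$

The ratio of $\lambda_\tau$ to $n(\tau-\tau_0)^2$ is bounded away from zero and infinity, and it tends to one as $\tau-\tau_0\to0$.

Finally, let $\psi_\tau\in\mathbb R^n$ have entries $\tau-I(\epsilon_i\le q_\tau)$. Let $P_{j\beta}$ be the orthogonal projection onto the vectors that are polynomials of degree at most $d$ in $U_{\beta,i}$ on bin $j$ and vanish elsewhere. Define

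$$W_\tau(\beta)=\sum_{j=1}^K\bar\sigma_\beta(u_j)\big(\|P_{j\beta}\psi_\tau\|^2-\gamma_\tau\big). \tag{8}$$

**Lemma 1.** *Under either rule, the following hold with high probability. First, $\max_{\mathcal B_n}|W_\tau|\le C\sqrt{K\ell}$. Second, $\hat\beta(\tau)$ belongs to $\{\beta\in\mathcal B_n:\lambda_\tau b^2\le K\ell^2\}$. Third, uniformly on that set,*

$$2f(q_\tau)\{L_\tau(\beta)-L_\tau^0\}=\lambda_\tau S(\beta)-\gamma_\tau KM(\beta)-W_\tau(\beta)+O\big(\mathcal E_n+\ell\lambda_\tau^{1/2}|b|+n^{-c}\lambda_\tau b^2\big), \tag{9}$$

*where $L^0_\tau$ does not depend on $\beta$ and $\mathcal E_n=\ell^4(1+K^{5/4}n^{-1/4})$.*

By B1, the remainder in (9) is $O(n^{-c}(\sqrt K+\lambda_\tau b^2))$. The first term in (9) is the signal. The second is the expected gain from fitting noise, and it is of the same order when $|\tau-\tau_0|$ is of order $r_n$. Far from the flat level the regressions behave well.

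**Corollary 1.** *Suppose $\kappa\le1/5$ and fix $\delta>0$. Under either rule, $E|\hat\beta(\tau)-\beta_0|\le Cn^{-1/2}\ell^2$ whenever $|\tau-\tau_0|\ge\delta$. The median of the estimates at any three fixed distinct levels satisfies a bound of the same order, uniformly in $\beta_0$ and $\tau_0$.*

### 3.2 Equally spaced knots

Here we add one condition, which is verified for an example in Section 4.

**C** Rule E is used, and $M$ is strictly monotone on $\mathcal B$.

Define

$$\beta^*(v)=\arg\min_{\beta\in\mathcal B}\{v^2S(\beta)-M(\beta)\},\qquad \mathcal A=\int_{\mathbb R}\{\beta^*(v)-\beta_0\}\,dv. \tag{10}$$

**Theorem 1.** *Under C, the minimizer in (10) is unique for all but countably many $v$, and $0<|\mathcal A|<\infty$. Let $\tau_0$ be interior to $\mathcal T$, and let $\eta$ have a bounded density $\eta(\cdot)$ that is continuous at $\tau_0$. Then*

$$r_n^{-1}(\hat\beta_\eta-\beta_0)\to\eta(\tau_0)\,\gamma_{\tau_0}^{1/2}\mathcal A\quad\text{in }L^1. \tag{11}$$

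*The same limit holds, with $\eta(\tau_0)=1/|\mathcal T|$, for equal weights on the midpoints of $m$ equal subintervals of $\mathcal T$, provided $mr_n\to\infty$.*

Thus, in a single fixed model with $\eta(\tau_0)\neq0$, the parametric part converges at the nonparametric rate. The next result shows that changing the weights only moves this bias from one model to another.

**Theorem 2.** *Under C, for every fixed $H\ge1$,*

$$\lim_{n\to\infty}r_n^{-1}\inf_{\|\eta\|\le H}\ \sup_{\tau_0\in\mathcal T_0}E|\hat\beta_\eta-\beta_0|=\frac{|\mathcal A|\sqrt{d+1}}{\int_{\mathcal T}\{\tau(1-\tau)\}^{-1/2}d\tau}. \tag{12}$$

*The limit is attained by the weight with density proportional to $\{\tau(1-\tau)\}^{-1/2}$.*

Neither the constant nor the minimax weight depends on the error density.

### 3.3 Knots at sample quantiles

Under Rule Q, identity (6) turns the first two terms of (9) into $(\lambda_\tau+\gamma_\tau K)S(\beta)$ plus a constant. Fitting noise now favors the true index, exactly as additional signal would. The bias in Theorem 1 disappears, but the fluctuations of $W_\tau$ remain.

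For fixed $\beta_0$, let $J=[\beta_0-K^{-1/5},\beta_0+K^{-1/5}]$ and define the local average risk

$$R_n(\eta,\tau_0)=\frac1{|J|}\int_JE_{x,\tau_0}|\hat\beta_\eta-x|\,dx,$$

where $x$ denotes the true coefficient. A lower bound on $R_n$ is also a lower bound on the maximum risk over $J$.

**Theorem 3.** *Suppose Rule Q is used.*

*(a) With high probability,*

$$|\hat\beta(\tau)-\beta_0|\le\frac{C(K\ell)^{1/4}}{\{K+n(\tau-\tau_0)^2\}^{1/2}}. \tag{13}$$

*In particular $\hat\beta(\tau_0)$ is consistent. If $\eta$ has a bounded density, then $E|\hat\beta_\eta-\beta_0|\le CK^{1/4}n^{-1/2}\ell^{5/4}$, uniformly in $\beta_0$ and $\tau_0$.*

*(b) Let $\tau_0$ be interior to $\mathcal T$. If $\eta$ has a bounded nonnegative density that is continuous and positive at $\tau_0$, then $R_n(\eta,\tau_0)\ge cK^{1/4}n^{-1/2}$ for large $n$.*

*(c) For large $n$,*

$$\inf_{\eta\ge0}\ \sup_{\tau_0\in\mathcal T_0}R_n(\eta,\tau_0)\ge cK^{1/4}n^{-1/2}. \tag{14}$$

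The difficulty in (b) and (c) is to rule out cancellation among the errors at different levels. We do this by writing the error, as a function of the true coefficient, approximately as the derivative of a Moreau envelope of the noise. Convexity limits the contribution of the least informative levels, and a valley in the noise makes the others contribute with a common sign.

## 4 An example

Let $X$ be uniform on $[0,1]^2$ and $\epsilon$ standard normal, and take

$$Y=\frac{1+\epsilon}{1+X_1+X_2/4}. \tag{15}$$

Here $\sigma(u)=g_0(u)=1/(1+u)$, $\beta_0=1/4$ and $\tau_0=\Phi(-1)$. Use $\mathcal B=[1/8,1/2]$, $\mathcal T=[0.1,0.9]$, cubic pieces and $\kappa=1/5$. The link, scale and error distribution are of the kind allowed by Parker (2013). As in his simulation design, the index density vanishes at the ends of its range.

To verify C, put $e_\beta(v)=E[U\mid U_\beta=(1+\beta)v]$. The conditional mean of $X$ is the midpoint of a segment. For $0<v<1/2$ this gives

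$$e_\beta(v)=\begin{cases}\frac v2(1+\beta_0+\beta+\beta_0/\beta),&v\le\beta/(1+\beta),\\ v+\beta_0/2-\beta(1/2-v),&v\ge\beta/(1+\beta).\end{cases}$$

This is less than $(1+\beta_0)/2$, and it is strictly decreasing in $\beta$ for $\beta\le\sqrt{\beta_0}=1/2$. By symmetry,

$$M(\beta)=\int_0^{1/2}\left\{\frac1{1+e_\beta(v)}+\frac1{2+\beta_0-e_\beta(v)}\right\}dv.$$

The integrand is strictly decreasing in $e_\beta(v)$, so $M$ is strictly increasing.

With uniform weights and Rule E, $n^{2/5}(\hat\beta_\eta-\beta_0)$ therefore converges to a positive constant. With Rule Q the local average risk lies between $cn^{-9/20}$ and $Cn^{-9/20}\ell^{5/4}$. Under either rule, the median of the three quartile estimates has risk $O(n^{-1/2}\ell^2)$.

## 5 Conclusion

A flat conditional quantile can slow a quantile average by a power of the sample size, even though the same component regressions support nearly root-$n$ estimation. Within the classes of weights considered here, the loss cannot be avoided by using knowledge of the error distribution. The lower bounds do not apply to weights that adapt to the strength of each regression, or to nonlinear combinations such as the median. We have not treated the local-linear iteration or more than two covariates, and the logarithmic gap in Theorem 3 remains open.

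## A Mathematical proofs

For a given $\beta$, bin $j$ has width $w_j$ and contains $N_j$ observations. Put $j^*=\min(j,K+1-j)$. Let $B_j$ be the $n\times(d+1)$ matrix whose $i$-th row is $(1,v_i,\dots,v_i^d)$ on bin $j$ and zero elsewhere, where $v_i=(U_{\beta,i}-u_{j-1})/w_j$. Let $\Sigma=\operatorname{diag}(\sigma(U_i))$. Let $D$ be the residual from the $\Sigma^{-1}$-weighted least-squares regression of $(\sigma(U_i))_i$ on $B_1,\dots,B_K$.

We use two facts about a vector $\psi$ of independent centered variables bounded by one.

- By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the subexponential norm of $\psi^\top A\psi-E\psi^\top A\psi$ is at most $C\|A\|_F$.
- Suppose the variances are bounded away from zero, and $A_n$ is symmetric with zero diagonal and $\|A_n\|_{op}/\|A_n\|_F\to0$. Then the standardized form $\psi^\top A_n\psi$ is asymptotically standard normal (de Jong, 1987).

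**Proof of Lemma 1.** Condition on a design satisfying Lemma 2 below. All probability bounds can be made simultaneous in $\beta\in\mathcal B_n$ and $j$ by a union bound.

The variables $\|P_{j\beta}\psi_\tau\|^2$ are independent across $j$ and uniformly subexponential, with mean $\gamma_\tau$. For coefficients $c_j$ determined by $\beta$ and the design, Bernstein's inequality gives

$$\max_j\|P_{j\beta}\psi_\tau\|^2\le C\ell,\qquad\Big|\sum_jc_j(\|P_{j\beta}\psi_\tau\|^2-\gamma_\tau)\Big|\le C\max_j|c_j|\sqrt{K\ell} \tag{16}$$

with high probability. This proves the bound on $W_\tau$.

Put $e_i=\sigma(U_i)(\epsilon_i-q_\tau)$, $\mu_\tau=q_\tau-q_{\tau_0}$, $f_\tau=f(q_\tau)$ and $L^0_\tau=\sum_i\rho_\tau(e_i)$. For $\mu$ between $0$ and $\mu_\tau$, define

$$\mathcal L(\mu)=\min_\delta\sum_i\{\rho_\tau(e_i-\delta_i)-\rho_\tau(e_i)\},\qquad\delta\in\operatorname{span}(B_1,\dots,B_K)-\mu D.$$

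Then $\mathcal L$ is convex, $\mathcal L(0)\le0$ and $\mathcal L(\mu_\tau)=L_\tau(\beta)-L_\tau^0$. Write $\lambda=nf_\tau^2\mu^2$, and suppose that $\lambda b^2\le K\ell^2$.

The minimization separates over bins. By Knight's identity, the objective on bin $j$ equals the quadratic $\sum_i\{-\psi_{\tau,i}\delta_i+f_\tau\delta_i^2/(2\sigma(U_i))\}$ plus the remainder

$$\sum_i\left[\int_0^{\delta_i}\{I(e_i\le z)-I(e_i\le0)\}\,dz-\frac{f_\tau\delta_i^2}{2\sigma(U_i)}\right].$$

Suppose $|\delta_i|\le\zeta:=\ell^2N_j^{-1/2}$ on the bin. Each summand is then $O(\zeta)$, with mean and variance $O(\zeta^3)$. The remainder is $O(N_j)$-Lipschitz in the $d+1$ polynomial coefficients. Bernstein's inequality on a net of mesh $n^{-2}$ therefore bounds it, uniformly, by $C\ell^4N_j^{-1/4}$.

By Lemma 2(b) and (16), the minimizer of the quadratic has sup norm $O(\ell N_j^{-1/2})$. Moving a sup-norm distance $\zeta/2$ from it raises the quadratic by at least $c\ell^4$. By convexity the exact minimizer lies within that distance, so the two minima differ by at most $C\ell^4N_j^{-1/4}$. Since $\sum_jN_j^{-1/4}\le CK^{5/4}n^{-1/4}$,

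$$2f_\tau\mathcal L(\mu)=\frac\lambda n\|\Sigma^{-1/2}D\|^2+2f_\tau\mu\,\psi_\tau^\top D-\sum_j\psi_\tau^\top B_j(B_j^\top\Sigma^{-1}B_j)^{-1}B_j^\top\psi_\tau+O(\mathcal E_n).$$

By Lemma 2(b), the first term is $\lambda S(\beta)+O(1+\lambda^{1/2}|b|+n^{-c}\lambda b^2)$. By Hoeffding's inequality, the second is $O(\ell+\ell\lambda^{1/2}|b|)$. By (16) and (17), the sum is

$$\sum_j\bar\sigma_\beta(u_j)\|P_{j\beta}\psi_\tau\|^2+O(\mathcal E_n)=\gamma_\tau KM(\beta)+W_\tau(\beta)+O(\mathcal E_n).$$

Taking $\mu=\mu_\tau$ proves (9).

If instead $\lambda_\tau b^2>K\ell^2$, choose $\mu$ so that $\lambda b^2=K\ell^2$. The expansion gives $\mathcal L(\mu)>0$, and convexity gives $\mathcal L(\mu_\tau)>0$. At the grid point nearest $\beta_0$, expression (9) is negative. Such a $\beta$ is therefore not the minimizer. $\square$

**Lemma 2.** *(a) We have $\bar\sigma_\beta(u)=\sigma(u)+b\,h(u,\beta)$, with $h$ bounded and Lipschitz uniformly in $\beta_0$. In particular $M$ is Lipschitz. Also $cb^2\le S(\beta)\le Cb^2$ and $S(\beta)=c_0(\beta_0)b^2+O(|b|^3)$, where $c_0(\cdot)$ is positive and Lipschitz.*

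*Parts (b) and (c) hold with high probability, simultaneously for all grid points and bins.*

*(b) We have $c/K\le w_j\le CK^{-1/2}$ and $cnj^*/K^2\le N_j\le Cn/K$. The eigenvalues of $B_j^\top B_j/N_j$ lie in $[c,C]$, and*

$$\frac{B_j^\top\Sigma^{-1}B_j}{N_j}=\frac{B_j^\top B_j}{N_j\bar\sigma_\beta(u_j)}+O\big(w_j+\sqrt{\ell/N_j}\big),\qquad\sum_j\bar\sigma_\beta(u_j)=KM(\beta)+O(1). \tag{17}$$

*On bin $j$, $|D_i|\le C(|b|+N_j^{-1/2})$. Moreover $\|\Sigma^{-1/2}D\|=\sqrt{nS(\beta)}+O(1+n^{1/2-c}|b|)$.*

*(c) Let $A_\beta=\sum_jc_jP_{j\beta}$, where $0\le c_j\le C$. Then*

$$\|A_\beta-A_{\beta'}\|_F^2\le C(K^2|\beta-\beta'|+1). \tag{18}$$

*Under Rule Q, for every $\theta>0$ there is an $a$ such that, for large $n$, $\operatorname{tr}(A_\beta A_{\beta'})\le\theta K$ whenever $K|\beta-\beta'|\ge a/2$.*

**Proof of Lemma 2.** (a) On the segment $\{U_\beta=u\}$, the coordinate $X_2$ runs from $\max\{0,(u-1)/\beta\}$ to $\min\{1,u/\beta\}$. Hence the density of $U_\beta$ is comparable to $\min(u,1+\beta-u)$. Parametrizing the segment by $[0,1]$ shows that conditional means of Lipschitz functions of $(X,\beta)$ are Lipschitz in $(u,\beta)$. Applying this to $\{1/\sigma(U)-1/\sigma(U_\beta)\}/b$ gives the first claim. A Taylor expansion gives

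$$D^0:=\sigma(U)-\bar\sigma_\beta(U_\beta)=-b\,\sigma'(U)\{X_2-E[X_2\mid U]\}+O(b^2).$$

Thus $c_0=E[\sigma'(U)^2\operatorname{Var}(X_2\mid U)/\sigma(U)]$, which is positive and Lipschitz in $\beta_0$. If $S(\beta)=0$ with $b\ne0$, then $\sigma(U)$ is constant along each segment, although $U$ varies along it. This contradicts A2. Compactness now gives $S(\beta)\ge cb^2$.

(b) Consider sums of $I(U_\beta\in\mathcal I)v^k\phi(X)$. Here $\mathcal I$ is an interval, $v$ is the index rescaled to $[0,1]$ on $\mathcal I$, $k\le2d$, and $\phi$ is one of $1$, $1/\sigma(U)$ and $D^0/(b\sigma(U))$. By Bernstein's inequality, each sum is within $C(\sqrt{n\ell P(U_\beta\in\mathcal I)}+\ell)$ of its mean. Rounding endpoints to $n^{-3}\mathbb Z$ makes this simultaneous over all intervals for the counts, and over intervals of length at least $c/K$ for the other sums. The corresponding bound also holds for counts in intersections of two strips.

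It follows that $N_j\asymp nj^*/K^2$ under Rule E, and that $w_j\asymp(Kj^*)^{-1/2}$ under Rule Q. On the middle half of any bin, the index density is at least a constant times its maximum over the bin. This gives the eigenvalue bounds. The first part of (17) follows by conditioning on $U_\beta$. For the second, the distribution function of the knots is within $C/K$ of the uniform one under Rule E, and of that of $U_\beta$ under Rule Q. Integration by parts gives the claim.

On bin $j$, part (a) shows that $\bar\sigma_\beta$ is within $a_j+C|b|w_j$ of a polynomial of degree $d$, where either $a_j=0$ or $a_j\le Cw_j^{d+1}$. In the second case $\sum_jN_ja_j^2\le CnK^{-d-2}=O(1)$, by B2. The weighted projection on a bin is bounded in sup norm, which gives the bound on $|D_i|$.

Finally, $\|\Sigma^{-1/2}D^0\|^2=nS(\beta)+O(b^2\sqrt{n\ell})$. Since $E[D^0/\sigma(U)\mid U_\beta]=0$, the weighted projection of $D^0$ on the span of the $B_j$ has squared norm $O(b^2K\ell)$. The triangle inequality gives the last claim of (b).

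(c) Put $\delta=|\beta-\beta'|$. Bound (18) is trivial if $K\delta>1$, so suppose otherwise. Indices and knots move by at most $\delta$. Hence at most $C(N_jK\delta+\ell)$ observations enter or leave bin $j$, and the other rows of $B_j$ change by $O(K\delta)$. The eigenvalue bounds give

$$\|P_{j\beta}-P_{j\beta'}\|_F^2\le C(K\delta+\ell/N_j).$$

For different $j$ these differences have nonpositive Frobenius inner products, so summation proves (18).

Under Rule Q, put $N=n/K$ and let $n_{jk}$ count the observations in bin $j$ for $\beta$ and bin $k$ for $\beta'$. The entries of the projections are $O(1/N)$, so

$$\operatorname{tr}(A_\beta A_{\beta'})\le C\sum_{j,k}(n_{jk}/N)^2.$$

For any $\xi>0$, pairs with $\min(j^*,k^*)\le\xi K$ contribute at most $C\xi K$. For the other pairs, the two strips intersect in area at most $C/(\xi K^2\delta)$. Thus $n_{jk}/N\le C/(\xi K\delta)+C\ell/N$. Since $\sum_{j,k}n_{jk}/N=K$, it suffices to take $\xi$ small and then $a$ large. $\square$

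**Proof of Corollary 1.** Compare $\hat\beta(\tau)$ with the grid point nearest $\beta_0$, and write $\hat b=\hat\beta(\tau)-\beta_0$. The coefficients in (8) are Lipschitz in $\beta$. By (18), Hanson–Wright and a union bound, $W_\tau$ differs between the two points by at most $C\ell(K|\hat b|^{1/2}+1)$. Hence (9) gives, with high probability,

$$n\hat b^2\le C\big(\mathcal E_n+\ell K|\hat b|^{1/2}\big).$$

For $\kappa\le1/5$ we have $\mathcal E_n=O(\ell^4)$ and $(\ell K/n)^{2/3}=o(n^{-1/2})$. This proves the first claim, since $\hat b$ is bounded.

Of three distinct levels, two are at a distance from $\tau_0$ of at least half the smallest gap. The median lies between the estimates at those two. $\square$

**Proof of Theorem 1.** Suppose $M$ is increasing; the other case is symmetric. Any minimizer in (10) satisfies $v^2S(\beta^*)\le M(\beta^*)-M(\beta_0)$. Therefore

$$0\le\beta^*(v)-\beta_0\le C\min(1,v^{-2}).$$

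Also $\beta^*(v)\to\max\mathcal B$ as $v\to0$, so $0<\mathcal A<\infty$.

The minimum in (10) is concave in $v^2$, and so is differentiable outside a countable set. At a point of differentiability all minimizers have the same value of $S$, hence the same value of $M$, and so they coincide.

Write $t=\tau-\tau_0$. Suppose that, along a sequence, $\tau$ and $\tau_0$ tend to some $\tau^*$ and $t/r_n\to v\gamma_{\tau^*}^{1/2}$, where $\beta^*(v)$ is unique. Then (9) applies on all of $\mathcal B_n$. After division by $\gamma_\tau K$ it converges uniformly, in probability, to $v^2S-M$. Consequently

$$E|\hat\beta(\tau)-\beta^*(v)|\to0. \tag{19}$$

At any level, (9) and Lemma 2(a) give $\lambda_\tau\hat b^2\le C(K|\hat b|+\sqrt{K\ell})$ with high probability. Hence

$$E|\hat\beta(\tau)-\beta_0|\le C\min(1,r_n^2/t^2)+\frac{C(K\ell)^{1/4}}{(K+nt^2)^{1/2}}. \tag{20}$$

The integral of the second term over $|t|\le1$ is $O(K^{1/4}n^{-1/2}\ell^{5/4})=o(r_n)$. Substitute $\tau=\tau_0+r_n\gamma_{\tau_0}^{1/2}v$ in (2). Then (19), (20) and dominated convergence give (11).

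For the equally weighted grid, replace $\tau$ by the nearest midpoint. This moves it by $o(r_n)$, so (19) and (20) still apply. $\square$

**Proof of Theorem 2.** Let $\mathcal T_1\subset\mathcal T_0$ be an interval whose interior contains $\mathcal T$. Apply (19) and (20) again, now integrating over the flat level. Uniformly in $\tau\in\mathcal T$,

$$r_n^{-1}\int_{\mathcal T_1}\gamma_{\tau_0}^{-1/2}E_{\tau_0}[\hat\beta(\tau)-\beta_0]\,d\tau_0\to\mathcal A. \tag{21}$$

The convergence is uniform because (19) holds along arbitrary convergent sequences of levels. Since $\eta$ has mass one, (21) also holds with $\hat\beta_\eta$ in place of $\hat\beta(\tau)$, uniformly over $\|\eta\|\le H$. The lower limit in (12) is thus at least $|\mathcal A|/\int_{\mathcal T_1}\gamma_\tau^{-1/2}d\tau$. Let $\mathcal T_1$ decrease to $\mathcal T$.

Conversely, $\beta^*(v)-\beta_0$ does not change sign. So (19) and (20) imply

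$$\limsup_n\ \sup_{\tau_0\in\mathcal T_0}r_n^{-1}\int_{\mathcal T}\gamma_\tau^{-1/2}E|\hat\beta(\tau)-\beta_0|\,d\tau\le|\mathcal A|.$$

This is the upper bound for the stated weight. $\square$

**Proof of Theorem 3.** By (6), (9) and Lemma 2(a), $(\lambda_\tau+K)\hat b^2\le C\sqrt{K\ell}$ with high probability. This is (13), and integration gives the rest of (a). We prove (b) and (c) together.

*Step 1: a common noise process.* Generate the samples for all true coefficients $x\in J$ from the same $(X_i,\epsilon_i)$. The bins and the vectors $\psi_\tau$ then do not depend on $x$. Put $\omega=K^{-1/5}$, and let $\sigma_j$ be the value of $\sigma$ at the $j$-th knot for $\beta_0$. On $\mathcal Y=\{y\in n^{-1}\mathbb Z:|y-K\beta_0|\le2K\omega\}$, define

$$Z_\tau(y)=K^{-1/2}\sum_j\sigma_j\big(\|P_{j,y/K}\psi_\tau\|^2-\gamma_\tau\big),\qquad s_\tau^2=c_0(\beta_0)(\lambda_\tau+\gamma_\tau K)K^{-5/2}.$$

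For real $y$, let

$$V_\tau(y)=\max_{y'\in\mathcal Y}\{Z_\tau(y')-s_\tau^2(y'-y)^2\}, \tag{22}$$

and let $y^*_\tau(y)$ be the smallest maximizer.

Write $\hat y_\tau(y)$ for $K\hat\beta(\tau)$ when the true coefficient is $x=y/K\in J$. We claim that, with high probability, $\hat y_\tau(y)$ attains (22) to within $\varepsilon_n=n^{-c}$.

By (13), $\hat y_\tau(y)$ lies in $\mathcal Y$. For $K\beta\in\mathcal Y$, Lemma 2(a) gives $S(\beta)=c_0(\beta_0)(\beta-x)^2(1+O(\omega))$, and the coefficients in (8) are $\sigma_j+O(\omega)$. By (16), therefore, $K^{-1/2}W_\tau(\beta)=Z_\tau(K\beta)+O(\omega\sqrt\ell)$. The quadratic term in (22) is $O(\sqrt\ell)$ at both $\hat y_\tau(y)$ and $y^*_\tau(y)$. Applying (9) at these two points proves the claim.

*Step 2: passing to the exact maximizer.* The function $V_\tau(y)+s_\tau^2y^2$ is convex, being a maximum of affine functions. Hence $y_\tau^*$ is nondecreasing, and

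$$V_\tau'(y)=2s_\tau^2\{y_\tau^*(y)-y\}\quad\text{almost everywhere}. \tag{23}$$

Put $\delta=\sqrt{\varepsilon_n}/s_\tau$. Add the optimality inequality for $y^*_\tau(y\pm\delta)$ to the approximate one for $\hat y_\tau(y)$. This gives

$$y_\tau^*(y-\delta)-\delta/2\le\hat y_\tau(y)\le y_\tau^*(y+\delta)+\delta/2.$$

The integral of $y^*_\tau(y+\delta)-y_\tau^*(y-\delta)$ over $\mathbb R$ is at most $2\delta\operatorname{diam}\mathcal Y\le8\delta K\omega$. Since $|KJ|=2K\omega$,

$$\frac1{|KJ|}\int_{KJ}E|\hat y_\tau(y)-y_\tau^*(y)|\,dy\le\frac{5\sqrt{\varepsilon_n}}{s_\tau}+O(Kn^{-2}). \tag{24}$$

*Step 3: a second difference.* Take $a$, $A$, $p$ and the event $\mathcal V_z$ from Lemma 3 below, where $z$ is an integer with $[z-a,z+a]\subset KJ$. By (23),

$$\Gamma_\tau:=\Big(\int_z^{z+a}-\int_{z-a}^z\Big)\{y_\tau^*(y)-y\}\,dy=\frac{V_\tau(z+a)+V_\tau(z-a)-2V_\tau(z)}{2s_\tau^2}.$$

Convexity gives $\Gamma_\tau\ge-a^2$ for every sample.

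Put $v_\tau=as_\tau/\sqrt A$, and suppose for the moment that $Z_\tau$ is replaced by $Z_{\tau_0}$ in (22). With $G$ as in Lemma 3, we then have $V_\tau(z+a)+V_\tau(z-a)\ge2G$. On $\mathcal V_z$, if $v_\tau\ge1/4$, we also have

$$V_\tau(z)\le G-A\min\{1,(v_\tau^2-1/16)/4\}.$$

Thus $\Gamma_\tau\ge a^2k(v_\tau)$, where

$$k(v)=\begin{cases}-1,&0\le v<1/4,\\ v^{-2}\min\{1,(v^2-1/16)/4\},&v\ge1/4.\end{cases}$$

This function has a positive integral:

$$\int_0^\infty k(v)\,dv\ge-\frac14+\int_3^\infty v^{-2}dv=\frac1{12}. \tag{25}$$

To restore $Z_\tau$, write $t=\tau-\tau_0$ and $t_n=K^{5/4}n^{-1/2}=O(n^{-1/12})$. Given the design, $E\|P_{j\beta}(\psi_\tau-\psi_{\tau_0})\|^4\le C|t|$. The differences $\|P_{j\beta}\psi_\tau\|^2-\|P_{j\beta}\psi_{\tau_0}\|^2$ are therefore independent across $j$, subexponential, and of variance $O(|t|^{1/2})$. Truncation at $C\ell$ and Bernstein's inequality give, with high probability,

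$$\max_{\mathcal Y}|Z_\tau-Z_{\tau_0}|\le C\big(|t|^{1/4}\sqrt\ell+\ell^2K^{-1/2}\big).$$

The replacement changes $\Gamma_\tau$ by at most $2s_\tau^{-2}$ times this maximum, and no correction is needed when $v_\tau<1/4$. So on $\mathcal V_z$, apart from an event of probability $O(n^{-2})$,

$$\Gamma_\tau\ge a^2k(v_\tau)-e_\tau,\qquad e_\tau=C\,\frac{n^{-c}+\sqrt\ell\,I(|t|>\sqrt{t_n})}{1+v_\tau^2}. \tag{26}$$

*Step 4: integration over levels.* Let $\eta\ge0$, and put $\Delta(y)=\int\{y_\tau^*(y)-y\}\,\eta(d\tau)$. By (26) and $P(\mathcal V_z)\ge p$,

$$E\int_{z-a}^{z+a}|\Delta(y)|\,dy\ge p\int\{a^2k(v_\tau)-e_\tau\}\,\eta(d\tau)-O(n^{-2}).$$

This is trivial when the integral on the right is negative. Cover at least half of $KJ$ by nonoverlapping intervals of this form, and use (24). We obtain

$$KR_n(\eta,\tau_0)\ge\int h_n(\tau,\tau_0)\,\eta(d\tau)-O(Kn^{-2}),\qquad h_n=\frac p{4a}\{a^2k(v_\tau)-e_\tau\}-\frac{5\sqrt{\varepsilon_n}}{s_\tau}. \tag{27}$$

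Now $s_\tau^2\asymp(t/t_n)^2+K^{-3/2}$, and $s_\tau\to\sqrt{c_0}\,|w|$ when $t=wt_n$. Hence the integrals over $t$ of $e_\tau$ and of $\sqrt{\varepsilon_n}/s_\tau$ are $o(t_n)$. By (25) and dominated convergence, there is a $c_1>0$ such that

$$\int h_n(\tau,\tau_0)\,\eta(\tau)\,d\tau=\{c_1\eta(\tau_0)+o(1)\}t_n$$

for the densities in (b). Since $t_n/K=K^{1/4}n^{-1/2}$, this proves (b).

In the same way, $\int_{\mathcal T_0}h_n(\tau,\tau_0)\,d\tau_0=(c_1+o(1))t_n$, uniformly in $\tau\in\mathcal T$. Integrating (27) over $\tau_0$ proves (c). $\square$

**Lemma 3.** *Under Rule Q there are an integer $a\ge1$ and constants $A,p>0$ with the following property. Let $n$ be large, let $\tau_0\in\mathcal T_0$, and let $z$ be an integer with $z\pm a\in\mathcal Y$. Write $Z=Z_{\tau_0}$ and $G=\{Z(z+a)+Z(z-a)\}/2$. Let $\mathcal V_z$ be the event that, for all $z+y\in\mathcal Y$,*

$$Z(z+y)\le\begin{cases}G-A,&|y|\le a/2,\\ G+A(y/a)^2/16,&|y|>a/2.\end{cases}$$

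*Then $P(\mathcal V_z)\ge p$.*

**Proof of Lemma 3.** Condition on a design satisfying Lemma 2, and put $T_y=\sum_j\sigma_jP_{j,(z+y)/K}$. These matrices are positive semidefinite, with common squared Frobenius norm $(d+1)\sum_j\sigma_j^2\asymp K$. Their normalized inner products therefore lie in $[0,1]$. By Lemma 2(c), we may choose $a$ so that these inner products are at most $\theta=1/400$ at separations of at least $a/2$.

Let $\alpha(y)$ be the coefficient in the Frobenius projection of $T_y$ on $(T_a+T_{-a})/2$. Then $0\le\alpha(y)\le1+\theta$ for all $y$, and $\alpha(y)\le2\theta$ for $|y|\le a/2$. Define

$$Z^\perp(y)=Z(z+y)-\alpha(y)G,\qquad\Xi=\max_y\frac{|Z^\perp(y)|}{1+|y|}.$$

Orthogonal projection does not increase Frobenius distances. By (18) and Hanson–Wright, $Z^\perp(y)$ has bounded subexponential norm, and its increments have norm at most $C(|y-y'|+K^{-1})^{1/2}$. Apply dyadic chaining down to scale $1/K$, followed by a union bound over the remaining grid points. The oscillation of $Z^\perp$ on an interval of length $\xi\le1$ then has subexponential norm at most $C(\sqrt\xi+\ell K^{-1/2})$.

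This has two consequences. First, $P(\Xi\le C_1)\ge1/2$ for some constant $C_1$. Second, for each $\delta>0$ there is a set $F$ of grid points, of size bounded in $n$, such that

$$P(\Xi>\Xi_F+1)\le\delta \tag{28}$$

for large $n$, where $\Xi_F$ is the maximum over $F$. To construct $F$, take a sufficiently fine net of a sufficiently long interval, and use the exponential tail bounds on the unit intervals outside it.

The matrices of $G$ and $Z^\perp(y)$, before division by $\sqrt K$, have bounded operator norms and diagonal entries $O(K/n)$. The diagonal terms thus contribute variance $O(K/n)$. By de Jong's theorem and the Cramér–Wold device, $(G,(Z^\perp(y))_{y\in F})$ is asymptotically normal along any subsequence on which its covariance matrix converges. Frobenius orthogonality makes the first coordinate independent of the others in the limit. Its variance lies in $[c,C]$.

Given $A$, let $p_A>0$ be the smallest probability that a centered normal variable with variance in $[c,C]$ assigns to $(2A,3A)$. Take $\delta=p_A/4$ in (28). Along any sequence of admissible designs, centers and levels,

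$$\liminf_nP(\Xi\le C_1+2,\ 2A<G<3A)\ge p_A/4.$$

On this event,

$$Z(z+y)\le\begin{cases}6\theta A+(C_1+2)(1+a),&|y|\le a/2,\\ G+3\theta A+(C_1+2)(1+|y|),&|y|>a/2.\end{cases}$$

The constants $C_1$ and $a$ do not depend on $A$, and $3\theta<1/128$. For sufficiently large $A$ these inequalities imply $\mathcal V_z$. Take $p=p_A/8$. $\square$
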